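# Concentration After Reward Tilting: A Sharp Half-Moment Criterion for Autoregressive Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The matrix-decoupled concentration inequality of Li gives Gaussian tails for Lipschitz functions of an autoregressive sequence whenever the influence $\varphi_k$ at lag $k$ satisfies $\sum_k\varphi_k<1$. It is motivated by alignment, but it applies to the model before alignment. We determine how far it extends to the aligned model, which is the exponential tilt of the original by $\lambda$ times a token-wise reward. The answer is governed by the half-moment $A=\sum_k\sqrt{k}\,\varphi_k$. (i) If $\lambda(1+A)$ is small, the inequality survives with a loss of a factor four. (ii) For every nonincreasing profile, the best constant grows superpolynomially in $\lambda A$, and it is infinite for all $\lambda>0$ when $A=\infty$. For $\varphi_k\propto k^{-a}$, the guarantee therefore survives weak alignment exactly when $a>3/2$. When $a\le 3/2$, however small the total influence, an arbitrarily weak reward can raise the variance of a token count from order $N$ to order $N^2$.

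## 1 Introduction

Reinforcement learning from human feedback replaces a reference model $\mathbb P$ by the maximizer of $\mathbb E_{\mathbb Q}R-\lambda^{-1}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)$, where $R$ is a reward. This maximizer is the tilted law [2, 3]

$$
\mathbb Q(x)=\frac{\mathbb P(x)\,e^{\lambda R(x)}}{\mathbb E_{\mathbb P}e^{\lambda R}}. \tag{1}
$$

With this application in mind, Li [1] proved that a function $f$ with sensitivity vector $\mathbf c$ has variance proxy $\|(I-H)^{-1}\mathbf c\|_2^2$ under $\mathbb P$, where $H$ is the causal interdependence matrix. In particular [1, Corollary 3.2], if $H_{ij}\le\varphi_{j-i}$ and $S=\sum_k\varphi_k<1$, then

$$
\mathbb P\big(|f-\mathbb E_{\mathbb P}f|\ge t\big)\le 2\exp\left(-\frac{2(1-S)^2t^2}{\|\mathbf c\|_2^2}\right). \tag{2}
$$

The model that is deployed is $\mathbb Q$. We ask whether (2) can be improved to cover $\mathbb Q$, at least when $R$ is a sum of bounded token rewards and $\lambda$ is small. For independent tokens it can, because $\mathbb Q$ is again a product measure. In general the density in (1) is exponential in the length $N$, so a change of measure gives nothing.

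Earlier work falls into three groups.

- Causal coupling methods [1, 4, 5, 6] prove concentration from bounds on the kernels or conditional laws of the measure itself.
- Gibbsian methods [7, 8] also accommodate perturbations of the potential. For kernels bounded away from zero, the profile supplies their hypotheses (the two-sided Dobrushin condition, or summable variations) through the first moment $\sum_k k\varphi_k$.
- Work on the limits of alignment, such as [13], concerns the mean reward under $\mathbb Q$.

Two obstacles separate these results from an answer.

The first is that **tilting does not preserve sub-criticality**. The kernels of $\mathbb Q$ anticipate future rewards, so two tokens interact whenever a later token reads both. The influence matrix of $\mathbb Q$ can have arbitrarily large column sums while $\mathbb Q$ still concentrates (Remark 5.4).

The second is that **interactions at different scales accumulate**. Tokens at distance about $k$ acquire an effective coupling of order $\lambda k^{3/2}\varphi_k$. These couplings can all be small and still produce long-range order together.

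We resolve the first with a nonlinear version of the causal resolvent. We use the second to construct examples showing that the resulting condition is necessary. Our contributions are the following.

- **A concentration inequality for tilted models.** Theorem 3.1 holds for every $H$ and every reward, and it reduces to the theorem of [1] at zero reward. It preserves (2), up to a factor four, for $\lambda\le(1-S)^2/(3(1+A))$.
- **A matching lower bound.** For every nonincreasing profile, the optimal constant blows up once $\lambda A$ is large (Theorem 4.1). Hence (2) extends to some $\lambda>0$ if and only if $A<\infty$.
- **Thresholds for long-context models.** The critical decay exponent is $3/2$, and the endpoint fails. For a window of width $W$ and fixed total influence, the transition occurs at $\lambda\asymp W^{-1/2}$.

## 2 Problem Setup and Preliminaries

Let $\mathcal V$ be a finite vocabulary and let $\mathbb P(x)=\prod_{j=1}^Np_j(x_j\mid x_{1:j-1})$, with kernels defined on all histories. Write $\operatorname{osc}g=\max g-\min g$.

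**Condition 2.1 (Influence and sensitivity).** The matrix $H$ is nonnegative and strictly upper triangular. Changing only $x_i$ moves $p_j(\cdot\mid x_{1:j-1})$ by at most $H_{ij}$ in total variation. The function $f:\mathcal V^N\to\mathbb R$ satisfies $|f(x)-f(y)|\le\sum_ic_i\mathbf 1\{x_i\ne y_i\}$.

**Condition 2.2 (Tilt).** The law $\mathbb Q$ is proportional to $\mathbb P(x)\exp\big(\sum_jr_j(x_{1:j})\big)$. For $i\le j$, changing only $x_i$ moves $r_j$ by at most $B_{ij}$.

A reward is **token-wise** if $R=\sum_jR_j(x_j)$ with $\operatorname{osc}R_j\le1$. The law (1) then satisfies Condition 2.2 with $B=\lambda I$, and $\mathrm{KL}(\mathbb Q\|\mathbb P)\le\lambda N$.

A model has **profile** $\varphi=(\varphi_k)_{k\ge1}$ if Condition 2.1 holds with $H_{ij}=\varphi_{j-i}$. Put

$$
S=\sum_{k\ge1}\varphi_k,\qquad A=\sum_{k\ge1}\sqrt k\,\varphi_k,\qquad K(\varphi,\lambda)=\sup\frac{4\operatorname{Var}_{\mathbb Q}(f)}{\|\mathbf c\|_2^2}.
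$$

The supremum is over all lengths, vocabularies, models with profile $\varphi$, token-wise rewards, and functions $f$ with $\mathbf c\neq0$. Since a reward can be scaled down, $K$ is nondecreasing in $\lambda$.

A bound of the form (2) for $\mathbb Q$, with any constants depending only on $\varphi$ and $\lambda$, implies $K(\varphi,\lambda)<\infty$. Lower bounds on $K$ therefore limit every such extension of (2).

## 3 The Tilted Concentration Framework

### 3.1 A Nonlinear Causal Resolvent

Define $w_i$ and $u_i$ for $i=N,N-1,\dots,1$ by

$$
G_{ij}=B_{ij}+H_{ij}(e^{w_j}-1)\quad(j>i),\qquad w_i=B_{ii}+\sum_{j>i}G_{ij}, \tag{3}
$$

$$
u_i=c_i+\sum_{j>i}H_{ij}e^{w_j}u_j+\frac12\sum_{j>i}G_{ij}\Big(\sum_{i<l\le j}u_l^2\Big)^{1/2}. \tag{4}
$$

The number $w_i$ bounds the effect of token $i$ on the logarithm of the total tilted weight of all continuations. The last term of (4) is the new effect of tilting. A change at $i$ alters the reward obtainable at $j$, and this reweights every token in between. Those tokens enter through an $\ell_2$ norm, which produces the square root in $A$.

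### 3.2 Tilted Concentration Theorem

**Theorem 3.1 (Concentration after tilting).** Under Conditions 2.1 and 2.2, $\operatorname{Var}_{\mathbb Q}(f)\le\|\mathbf u\|_2^2/4$ and

$$
\mathbb Q\big(|f-\mathbb E_{\mathbb Q}f|\ge t\big)\le2\exp\left(-\frac{2t^2}{\|\mathbf u\|_2^2}\right)\qquad(t>0).
$$

*Proof sketch.* The complete proof is in the Appendix.

*Step 1: Interpolation.* To compare two values of $x_i$, interpolate linearly between the two families of future kernels. Every intermediate family satisfies the same conditions, so backward induction applies to it.

*Step 2: Differentiation.* Perturbing the kernel at $j$ has a direct effect on the mean of $f$, of size at most $H_{ij}e^{w_j}u_j$. It also reweights the trajectory by a bounded function of $X_{1:j}$.

*Step 3: Orthogonality.* That function correlates only with the martingale increments of $f$ at times $i+1,\dots,j$. Their variances add, which gives the last term of (4). Thus the $i$th increment has conditional range at most $u_i$, and Hoeffding's lemma applies. ∎

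**Corollary 3.2 (Sufficiency of the half-moment).** Suppose that the model has profile $\varphi$ with $S<1$ and $A<\infty$, that the reward is token-wise, and that

$$
0\le\lambda\le\frac{(1-S)^2}{3(1+A)}.
$$

Then $K(\varphi,\lambda)\le4(1-S)^{-2}$ and

$$
\mathbb Q\big(|f-\mathbb E_{\mathbb Q}f|\ge t\big)\le2\exp\left(-\frac{(1-S)^2t^2}{2\|\mathbf c\|_2^2}\right). \tag{5}
$$

*Proof.* Let $\eta=(1-S)/(2(1+A))$. Then $\lambda\le\frac34(1-S)\eta$ and $\eta/2\le(1-S)/4$, so

$$
\lambda+S\eta\le\eta-\eta^2/2\le\log(1+\eta).
$$

Backward induction in (3) gives $e^{w_i}\le1+\eta$ for all $i$. Hence $G_{ij}\le\eta\varphi_{j-i}$.

Set $u_l=0$ for $l>N$. For each $k$ we have $\sum_i\sum_{i<l\le i+k}u_l^2\le k\|\mathbf u\|_2^2$. Minkowski's inequality in (4) now gives

$$
\|\mathbf u\|_2\le\|\mathbf c\|_2+\Big((1+\eta)S+\frac{\eta A}2\Big)\|\mathbf u\|_2\le\|\mathbf c\|_2+\frac{1+S}2\|\mathbf u\|_2 .
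$$

So $\|\mathbf u\|_2\le2\|\mathbf c\|_2/(1-S)$, and Theorem 3.1 applies. ∎

When $B=0$, we have $\mathbf w=0$ and $\mathbf u=(I-H)^{-1}\mathbf c$. Theorem 3.1 is then exactly [1, Theorem 3.1].

## 4 Lower Bounds and Structural Optimality

**Theorem 4.1 (Necessity of the half-moment).** There are absolute constants $C,\kappa>0$ with the following property. Let $\varphi$ be nonincreasing with $S<1$, and let $0<\lambda\le1$.

(a) If $\lambda A\ge C$, then $K(\varphi,\lambda)\ge\exp\big(\kappa(\lambda A)^{2/3}\big)$. In particular, $K(\varphi,\lambda)=\infty$ if $A=\infty$.

(b) Suppose that for some $\delta>0$ we have $\varphi_{2k}\ge2^{\delta-2}\varphi_k$ for all $k$, and that $\lambda A\ge C/(1-2^{-\delta})$. Then there are kernels $(p_j)_{j\ge1}$ with profile $\varphi$ and a number $b>0$ such that

$$
\operatorname{Var}_{\mathbb Q}(R)\ge bN^2\qquad\text{for every power of two }N\ge8 .
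$$

In both parts the examples have vocabulary $\{0,1\}$ and transition probabilities in $[1/7,6/7]$. Both the reward $R$ and the function $f$ are the number of ones.

Corollary 3.2, Theorem 4.1(a) and the monotonicity of $K$ in $\lambda$ give the criterion.

**Corollary 4.2 (Exact criterion).** Let $\varphi$ be nonincreasing with $S<1$. Then $K(\varphi,\lambda)<\infty$ for some $\lambda>0$ if and only if $\sum_k\sqrt k\,\varphi_k<\infty$.

The rest of this section proves Theorem 4.1 and keeps its standing assumptions on $\varphi$ and $\lambda$.

### 4.1 Realizing Spin Systems as Aligned Models

Call position $2i-1$ *source* $i$, and position $2j$ *probe* $j$. Under $\mathbb P$, each source ignores the past and equals $1$ with probability $1/(1+e^\lambda)$. Write $\sigma_i=2X_{2i-1}-1$ and $\sigma_I=\sum_{i\in I}\sigma_i$. Given functions $h_j(\sigma_1,\dots,\sigma_j)\in[1/4,3/4]$, set

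$$
\mathbb P(X_{2j}=1\mid X_{1:2j-1})=\frac{e^{\lambda h_j}-1}{e^\lambda-1}. \tag{6}
$$

Since $\lambda\le1$, all transition probabilities lie in $[1/7,6/7]$.

**Lemma 4.3 (Realization).** Suppose that $h_j(-\sigma)=h_j(\sigma)$, and that flipping $\sigma_i$ changes $h_j$ by at most $\frac12\varphi_{2(j-i)+1}$. Then the model has profile $\varphi$. If $N$ is even and $R=\sum_lX_l$, then

$$
\mathbb Q(\sigma)\propto\exp\Big(\lambda\sum_{j\le N/2}h_j(\sigma)\Big),\qquad 4\operatorname{Var}_{\mathbb Q}(R)\ge\mathbb E_{\mathbb Q}\Big(\sum_{i\le N/2}\sigma_i\Big)^2 .
$$

*Proof.* The derivative of (6) in $h_j$ is at most $\lambda/(1-e^{-\lambda})\le2$. Source $i$ and probe $j$ are at lag $2(j-i)+1$, and there are no other influences. This gives the profile.

The tilt gives equal weight to the two values of a source. Summing over probe $j$ contributes the factor $1+(e^\lambda-1)\mathbb P(X_{2j}=1\mid\sigma)=e^{\lambda h_j}$. This gives the law of $\sigma$.

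Finally, $\mathbb Q$ is invariant under flipping all sources while keeping the probes. So $\sum_i\sigma_i$ is centered and uncorrelated with the number of ones among the probes. The variance bound follows. ∎

### 4.2 Exponential Inflation at a Single Scale

**Proposition 4.4 (One scale).** Let $n\ge1$ and $y=\frac12\lambda n^{3/2}\varphi_{6n}$. If $y\ge2$, then $K(\varphi,\lambda)\ge e^{y^2/4}$.

*Proof.* Take $N=2(m+1)n$, and split $\{1,\dots,N/2\}$ into consecutive blocks $I_1,\dots,I_{m+1}$ of length $n$. Put $\beta=\lambda n\varphi_{6n}/4$. For $1\le k<m$ and $j\in I_{k+2}$, let

$$
h_j=\frac14+\frac1{\lambda n}\log\cosh\big(\beta(\sigma_{I_k}+\sigma_{I_{k+1}})\big).
$$

Let $h_j=1/4$ otherwise.

A flip changes $h_j$ by at most $2\beta/(\lambda n)=\varphi_{6n}/2$, and all lags involved are below $6n$. Also $0\le h_j-1/4\le n\varphi_{6n}/2\le S/12$. So Lemma 4.3 applies.

The law of $\sigma$ is the marginal of the law on pairs $(\sigma,\tau)$, with $\tau\in\{\pm1\}^{m-1}$, that has weight

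$$
\exp\Big(\beta\sum_{k<m}\tau_k(\sigma_{I_k}+\sigma_{I_{k+1}})\Big).
$$

Summing over $\sigma$ shows that $\tau$ is a symmetric two-state Markov chain. Equal neighbors have relative weight $\Theta=\cosh^n(2\beta)$. The one-step correlation is $(\Theta-1)/(\Theta+1)$, so $m^{-1}\mathbb E(\sum_k\tau_k)^2\to\Theta$.

For $1<k<m$, we have $\mathbb E[\sigma_{I_k}\mid\tau]=n\tanh(2\beta)(\tau_{k-1}+\tau_k)/2$. Hence

$$
\mathbb E\Big[\sum_i\sigma_i\,\Big|\,\tau\Big]=n\tanh(2\beta)\sum_k\tau_k+O(n).
$$

Apply Jensen's inequality and Lemma 4.3, and let $m\to\infty$. This gives

$$
K(\varphi,\lambda)\ge\tfrac12\,n\tanh^2(2\beta)\cosh^n(2\beta)\ge\tfrac14y^2e^{y^2/4}.
$$

The last step uses $y=2\beta\sqrt n$ and $2\beta\le1$, together with $\tanh^2z\ge z^2/2$ and $\log\cosh z\ge z^2/4$ on $[0,1]$. ∎

### 4.3 Accumulation Across Scales

Proposition 4.4 says nothing when $\lambda k^{3/2}\varphi_k$ is uniformly small. For that case we use a variant of Dyson's hierarchical model [11], with absolute values of block sums in place of their squares. An absolute value has bounded differences, yet it acts strongly on fluctuations of square-root size. The next lemma controls one level of the hierarchy, with no assumption on the shape of the distribution beyond symmetry.

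**Lemma 4.5 (One level).** Let $Y,Y'$ be independent, identically distributed, symmetric and finitely supported, with $\mathbb EY^2=1/2$. Put $T=|Y+Y'|$ and $g(t)=\mathbb E[T^2e^{tT}]/\mathbb E[e^{tT}]$. For every $t>0$,

$$
g(t)\ge1+\frac{\min(t,1)}{200},\qquad\sqrt{g(t)}\ge\sqrt2\,\Big(1-\frac1t\Big).
$$

*Proof.* We have $\mathbb ET^2=1$. Let $q$ be the quantile function of $|Y|$. Averaging over signs and applying Cauchy–Schwarz gives

$$
\mathbb ET=\mathbb E\max(|Y|,|Y'|)=\int_0^12s\,q(s)\,ds\le\sqrt{2/3}.
$$

The derivative of $g$ is the covariance of $T^2$ and $T$ under the tilted law, so $g$ is nondecreasing. It therefore suffices to prove the first bound for $t\le1$.

Put $D=e^{t(T-1)}-1$ and $J=\mathbb E[(T^2-1)D]$. The integrand is nonnegative. Restrict it to $T\le1$ and use $1-e^{-z}\ge0.63z$ on $[0,1]$. This gives

$$
J\ge0.63\,t\,\mathbb E(1-T)_+^2\ge0.63\,t\,\big(1-\sqrt{2/3}\big)^2\ge t/50 .
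$$

Considering $T\le2$ and $T>2$ separately shows that $1+D\le e+(T^2-1)D$. Thus

$$
g(t)-1=\frac J{1+\mathbb ED}\ge\frac J{e+J}\ge\frac t{200}.
$$

For the second bound, let $\Lambda(t)=\log\mathbb Ee^{tT}$. Since $z\mapsto\cosh(t\sqrt z)$ is convex,

$$
e^{\Lambda(t)}\ge(\mathbb E\cosh tY)^2\ge\cosh^2(t/\sqrt2)\ge\tfrac14e^{\sqrt2\,t}.
$$

The function $\Lambda$ is convex and $\Lambda(0)=0$. Hence $\sqrt{g(t)}\ge\Lambda'(t)\ge\Lambda(t)/t\ge\sqrt2-(\log4)/t$. Finally, $\log4<\sqrt2$. ∎

*Proof of Theorem 4.1.*

*Step 1: The model.* A dyadic interval of level $\ell\ge1$ is a set of integers $I=((m-1)2^\ell,m2^\ell]$ with $m\ge1$. It is read by the $2^{\ell-1}$ probes in

$$
I^+=\big(\max I+2^{\ell-1},\ \max I+2^\ell\big].
$$

Put $a_\ell=\varphi_{2^{\ell+2}}/8$. Writing $\ell(I)$ for the level of $I$, let

$$
h_j=\frac14+\sum_{I:\ j\in I^+}a_{\ell(I)}\,|\sigma_I| .
$$

Each probe reads at most one interval per level, so $0\le h_j-1/4\le\sum_\ell2^\ell a_\ell\le S/16$.

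If $i\in I$ and $j\in I^+$, then $2^{\ell-1}<j-i<2^{\ell+1}$. For a given pair $(i,j)$ this holds for at most two levels, and at each of them $2(j-i)+1<2^{\ell+2}$. Flipping $\sigma_i$ therefore changes $h_j$ by at most $2\cdot2\cdot\varphi_{2(j-i)+1}/8$. So Lemma 4.3 applies.

*Step 2: The recursion.* Let $n=2^L$ and $N=4n$. All probes of a dyadic interval contained in $[1,n]$ lie within the horizon. No probe of a dyadic interval strictly containing $[1,n]$ does. Under $\mathbb Q$, the first $n$ spins are thus independent of the other spins, and have weight

$$
\exp\Big(\sum_{I\subseteq[1,n]}\beta_{\ell(I)}|\sigma_I|\Big),\qquad\beta_\ell=\lambda2^{\ell-1}a_\ell .
$$

Their sum has law $\mu_L$, where $\mu_0$ is uniform on $\{\pm1\}$ and

$$
\mu_\ell(s)\propto e^{\beta_\ell|s|}\,(\mu_{\ell-1}*\mu_{\ell-1})(s).
$$

Put $v_\ell^2=2^{-\ell}\sum_ss^2\mu_\ell(s)$, so that $v_0=1$. Lemma 4.3 gives

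$$
\operatorname{Var}_{\mathbb Q}(R)\ge Nv_L^2/16. \tag{7}
$$

Let $\varepsilon_\ell=2^{\ell/2}\beta_\ell=\lambda2^{3\ell/2-4}\varphi_{2^{\ell+2}}$ and $t_\ell=\varepsilon_\ell v_{\ell-1}$. Apply Lemma 4.5 to $\mu_{\ell-1}$, with the variable divided by $2^{\ell/2}v_{\ell-1}$. Then $v_\ell^2=v_{\ell-1}^2\,g(t_\ell)$, so

$$
v_\ell^2\ge v_{\ell-1}^2\Big(1+\frac{\min(t_\ell,1)}{200}\Big). \tag{8}
$$

When $\varepsilon_\ell>0$, the second bound of the lemma gives

$$
m_\ell\ge m_{\ell-1}-d_\ell,\qquad\text{where } m_\ell=2^{-\ell/2}v_\ell\ \text{ and }\ d_\ell=\frac{2^{-(\ell-1)/2}}{\varepsilon_\ell}. \tag{9}
$$

The terms of $A$ with $k<8$ sum to at most $3$. Those with $2^{\ell+2}\le k<2^{\ell+3}$ sum to at most $2^{15/2}\varepsilon_\ell/\lambda$. Hence

$$
\mathcal E:=\sum_{\ell\ge1}\varepsilon_\ell\ge\frac{\lambda A-3}{182}. \tag{10}
$$

*Step 3: Part (a).* By (8), $v_\ell\ge1$, and so $t_\ell\ge\varepsilon_\ell$. Letting $L\to\infty$ in (7) and (8) gives

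$$
K(\varphi,\lambda)\ge\frac14\exp\Big(\frac1{400}\sum_\ell\min(\varepsilon_\ell,1)\Big).
$$

If $\mathcal E=\infty$, the sum diverges and $K=\infty$. Otherwise we may assume $1\le\mathcal E<\infty$, and there are two cases.

- If every $\varepsilon_\ell\le\mathcal E^{1/3}$, then $\sum_\ell\min(\varepsilon_\ell,1)\ge\mathcal E^{2/3}$.
- If some $\varepsilon_\ell>\mathcal E^{1/3}$, apply Proposition 4.4 with $n=2^{\ell-1}$. Here $y\ge2\varepsilon_\ell\ge2$, so $K\ge\exp(\mathcal E^{2/3})$.

In both cases $K\ge\frac14\exp(\mathcal E^{2/3}/400)$. With (10) and a large enough $C$, this proves (a).

*Step 4: Part (b).* The doubling hypothesis makes every $\varepsilon_\ell$ positive and gives $d_{\ell+1}\le2^{-\delta}d_\ell$. Put $M=2/(1-2^{-\delta})$. For $C$ large enough, (10) gives $\mathcal E>800M$.

Suppose that $t_\ell<M$ for all $\ell$. Then $\min(t_\ell,1)\ge t_\ell/M$. Since $(1+z)^{-1/2}\le1-z/4$ on $[0,1]$, inequality (8) yields

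$$
\frac1{v_\ell}\le\frac1{v_{\ell-1}}-\frac{\varepsilon_\ell}{800M}.
$$

Summing gives $\mathcal E\le800M$, a contradiction.

So $t_\ell=m_{\ell-1}/d_\ell\ge M$ for some $\ell$. As in Dyson's argument, the losses at all later levels are summable:

$$
\sum_{l\ge\ell}d_l\le\frac{Md_\ell}2\le\frac{m_{\ell-1}}2 .
$$

By (9), $\inf_Lm_L>0$. Inequality (7) reads $\operatorname{Var}_{\mathbb Q}(R)\ge N^2m_L^2/64$, which proves (b). ∎

**Remark 4.6 (Comparison with classical criteria).** Let $\bar\varphi_k=\sum_{l\ge k}\varphi_l$, which bounds the variation of the kernels at depth $k$.

1. *Square-summable variations.* A positive stationary kernel with square-summable variations has a unique $g$-measure [9], and the exponent two cannot be raised [10]. For power laws this also singles out $a=3/2$. Our criterion is different. A small multiple of $k^{-3/2}/\log(8k)$ has $\sum_k\bar\varphi_k^2<\infty$, yet it satisfies the hypotheses of Theorem 4.1(b) for every $\lambda\in(0,1]$.
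2. *Projective criteria.* We have $A\asymp\sum_kk^{-1/2}\bar\varphi_k$. Series of this shape appear in Hoeffding inequalities for sums of stationary sequences [15], where no tilt is involved.
3. *Many-body perturbations.* That weak many-body interactions can spoil high-temperature regularity goes back to Dobrushin and Martirosyan [12]. In Theorem 4.1 the perturbation is a one-body field, and the many-body terms come from a model that satisfies (2).

## 5 Application to Aligned Language Models

### 5.1 Power-Law Influence

**Corollary 5.1 (Critical exponent).** Let $\varphi_k=\gamma k^{-a}$ with $a>1$ and $0<\gamma<1/\zeta(a)$.

1. If $a>3/2$, then (5) holds for all sufficiently small $\lambda$.
2. If $a\le3/2$, then for every $\lambda\in(0,1]$ there is a binary model with this profile whose aligned version has $\operatorname{Var}_{\mathbb Q}(R)\asymp N^2$ along powers of two.
3. For fixed $\gamma<1/\zeta(3/2)$, the critical strength $\sup\{\lambda:K(\varphi,\lambda)<\infty\}$ is of order $a-3/2$ as $a\downarrow3/2$.

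*Proof.* We have $A=\gamma\zeta(a-1/2)$ for $a>3/2$, and $A=\infty$ otherwise. For $a<2$, the doubling hypothesis holds with $\delta=2-a$. Apply Corollary 3.2 and Theorem 4.1(b), using $\zeta(1+z)\sim1/z$ for the last claim. ∎

The model in part 2 depends on $\lambda$. Strictly below the critical exponent, a single model fails at every strength.

**Proposition 5.2 (One model for all strengths).** In Corollary 5.1, let $1<a<3/2$. There are a binary model with profile $\varphi$ and a token-wise reward with the following property. For every $\lambda>0$, the number of ones at odd positions has variance at least $b(\lambda)N^2$ under $\mathbb Q$ for all powers of two $N\ge8$, where $b(\lambda)>0$.

*Proof.* Make the sources fair, and let the reward count the ones among the probes. Choose powers of two $M_\ell\in[2\ell^2,4\ell^2)$. Since $\sum_\ell1/M_\ell<1$, Kraft's inequality provides pairwise disjoint residue classes $J_\ell$ modulo $M_\ell$.

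Use only the levels with $M_\ell\le2^{\ell-1}$, which are all but finitely many. If $I$ has such a level $\ell$ and $j\in I^+\cap J_\ell$, let probe $j$ equal $1$ with probability $\frac14+a_\ell|\sigma_I|$. All other probes equal $1$ with probability $\frac14$. As in Step 1 above, the profile is $\varphi$.

Each probe reads at most one interval. Summing out the probes gives the recursion of Step 2, with $\beta_\ell|s|$ replaced by zero at the unused levels, and at the others by

$$
\frac{2^{\ell-1}}{M_\ell}\log\Big(1+(e^\lambda-1)\big(\tfrac14+a_\ell|s|\big)\Big).
$$

For $|s|\le2^\ell$, this function of $|s|$ has slope at least $\beta_\ell'=(1-e^{-\lambda})2^{\ell-1}a_\ell/M_\ell$. Reweighting by an increasing function of $|s|$ cannot decrease the second moment. So (8) and (9) hold with $\varepsilon_\ell=2^{\ell/2}\beta'_\ell$, which tends to infinity because $a<3/2$.

Hence $\sum_{l\ge\ell}d_l=o(2^{-\ell/2})$, whereas $m_{\ell-1}\ge2^{-(\ell-1)/2}$. Taking $\ell$ large in (9) gives $\inf_Lm_L>0$, which proves the claim. ∎

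### 5.2 Sliding Windows

Sliding windows are the first example offered in [1] for its sub-criticality condition. For the flat profile below, the bound (2) does not depend on the width of the window. After alignment, the best possible bound does.

**Proposition 5.3 (Window threshold).** Let $\varphi_k=\alpha/W$ for $k\le W$ and $\varphi_k=0$ otherwise, with $0<\alpha<1$. Let $0<\lambda\le1$.

1. If $\lambda\le(1-\alpha)^2/(3(1+\alpha\sqrt W))$, then (5) holds with $S=\alpha$.
2. If $\lambda\alpha\sqrt W\ge168$, then $K(\varphi,\lambda)\ge\exp(\lambda^2\alpha^2W/168^2)$.

*Proof.* The first claim is Corollary 3.2, since $A\le\alpha\sqrt W$. For the second, apply Proposition 4.4 with $n=\lfloor W/6\rfloor\ge W/12$. This gives $y\ge\lambda\alpha\sqrt W/84\ge2$. ∎

**Remark 5.4 (Sub-criticality fails long before concentration).** The first claim cannot be obtained by checking the column-sum condition of [1] for $\mathbb Q$. For large $W$, take the largest even $n\le W/4$, and let $I=[1,n]$. In Lemma 4.3, put $h_j=\frac14+\frac{\alpha}{4W}|\sigma_I|$ for $n<j\le2n$, and $h_j=\frac14$ otherwise.

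The spins then have weight $e^{\beta|\sigma_I|}$ with $\beta=\lambda\alpha n/(4W)$. When $\sigma_1+\dots+\sigma_{n-1}=\pm1$, the conditional mean of $\sigma_n$ is $\pm\tanh\beta$. So one column of the influence matrix of $\mathbb Q$ has sum at least $(n-1)\tanh\beta\asymp\lambda\alpha W$. For fixed $\alpha$, this reaches order $\sqrt W$ within the range where (5) holds.

## 6 Conclusion and Future Work

Total influence below one gives Gaussian concentration for the reference model. For nonincreasing profiles, this guarantee extends to weakly aligned models exactly when $\sum_k\sqrt k\,\varphi_k<\infty$. When this sum is large and $S$ stays away from one, its reciprocal gives, up to constants, the largest reward strength at which the bound stays of the same order. These are worst-case statements over a profile. We make no claim that trained models resemble the extremal examples.

Three questions remain open.

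1. **Time-homogeneous kernels.** Our examples use position-dependent kernels, as the setting of [1] allows. Is the half-moment also necessary for shift-invariant kernels?
2. **Growth above the threshold.** For a flat window and small $\lambda$, is the lower bound $\exp(\Omega(\lambda^2\alpha^2W))$ matched by an upper bound?
3. **Sparse attention patterns.** Theorem 3.1 charges every token between $i$ and $j$, which can be wasteful when the profile is not monotone. What replaces the half-moment on a general attention graph?

## Appendix: Proof of Theorem 3.1

Fix $N$, $\mathcal V$, $H$, $B$ and $\mathbf c$. Call a system $(p,r,f)$ *admissible* if it satisfies Conditions 2.1 and 2.2. For every prefix, including prefixes of probability zero, define

$$
Z_i(x_{1:i})=\sum_{x_{i+1:N}}\prod_{j>i}p_j(x_j\mid x_{1:j-1})\,e^{r_j(x_{1:j})}>0,\qquad U_i=r_i+\log Z_i,
$$

$$
F_i(x_{1:i})=\frac1{Z_i(x_{1:i})}\sum_{x_{i+1:N}}f(x)\prod_{j>i}p_j(x_j\mid x_{1:j-1})\,e^{r_j(x_{1:j})}.
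$$

The $j$th kernel of $\mathbb Q$ is $p_j(z\mid x_{1:j-1})L_j(z)$, where

$$
L_j(z)=\frac{e^{U_j(x_{1:j-1},z)}}{Z_{j-1}(x_{1:j-1})}.
$$

The function $F_{j-1}$ is the average of $F_j$ under this kernel. So $F_j(X_{1:j})$ is the Doob martingale of $f$ under $\mathbb Q$.

**Claim.** For every admissible system, every $i$ and every prefix $x_{1:i-1}$,

$$
\operatorname{osc}U_i(x_{1:i-1},\cdot)\le w_i,\qquad\operatorname{osc}F_i(x_{1:i-1},\cdot)\le u_i. \tag{11}
$$

We use backward induction on $i$, for all admissible systems at once. For $i=N$ we have $U_N=r_N$ and $F_N=f$, so (11) holds. Assume (11) at all indices above $i$.

**Step 1: Interpolation.** Fix $x_{1:i-1}$ and $a,a'\in\mathcal V$. For $s\in[0,1]$ and $j>i$, let

$$
p_j^s(\cdot\mid x_{i+1:j-1})=(1-s)\,p_j(\cdot\mid x_{1:i-1},a,x_{i+1:j-1})+s\,p_j(\cdot\mid x_{1:i-1},a',x_{i+1:j-1}).
$$

Define $r_j^s$ and $f^s$ by the same interpolation. Regard these as functions that ignore the first $i$ coordinates, and give those coordinates uniform kernels and zero rewards. By convexity, the resulting system is admissible.

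In Steps 1–3, the symbols $U_j,F_j,L_j$ refer to this system, and $\mathbb E^s$ is expectation under its tilted law. Its functions $Z_i$ and $F_i$ are constants, which we denote by $Z(s)$ and $F(s)$. At $s=0$ and $s=1$ they equal the original $Z_i$ and $F_i$ at $(x_{1:i-1},a)$ and $(x_{1:i-1},a')$, respectively.

Let a dot denote $d/ds$. Then $|\dot f|\le c_i$ and $|\dot r_j|\le B_{ij}$. The signed measure $\dot p_j$ has total mass zero, and its positive part has mass at most $H_{ij}$. Hence, for every function $\phi$ on $\mathcal V$,

$$
\Big|\sum_z\dot p_j(z)\phi(z)\Big|\le H_{ij}\operatorname{osc}\phi. \tag{12}
$$

The function $L_j$ has mean $1$ under $p_j^s$. By induction, $\max L_j\le e^{w_j}\min L_j$. Since $\min L_j\le1$, it follows that

$$
0<L_j\le e^{w_j},\qquad\operatorname{osc}L_j\le e^{w_j}-1. \tag{13}
$$

Put $\psi_j=\dot r_j+\sum_z\dot p_j(z)L_j(z)$. This is a function of $X_{i+1:j}$, and its second term depends only on $X_{i+1:j-1}$. By (12) and (13), $|\psi_j|\le G_{ij}$.

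**Step 2: Differentiation.** The tilted probability of $x_{i+1:j-1}$ is

$$
\frac{Z_{j-1}}{Z(s)}\prod_{i<l<j}p_l^s\,e^{r_l^s}.
$$

The product rule therefore gives

$$
\frac d{ds}\log Z(s)=\sum_{j>i}\mathbb E^s\psi_j .
$$

This identity involves no division by a kernel, so the kernels may vanish. Integrating over $s$ and adding the oscillation $B_{ii}$ of the original $r_i$ proves the first bound in (11).

The same computation for the quotient $F(s)$ gives

$$
\dot F(s)=\mathbb E^s\dot f+\sum_{j>i}\mathbb E^s\big[\dot r_j\,(f^s-F(s))\big]+\sum_{j>i}\mathbb E^s\sum_z\dot p_j(z)L_j(z)\big(F_j(X_{1:j-1},z)-F(s)\big).
$$

Add and subtract $F_{j-1}$ in the last bracket, and use the martingale property. We obtain

$$
\dot F(s)=\mathbb E^s\dot f+\sum_{j>i}\mathbb E^s\sum_z\dot p_j(z)L_j(z)\big(F_j(X_{1:j-1},z)-F_{j-1}\big)+\sum_{j>i}\mathbb E^s\big[\psi_j\,(F_j-F(s))\big]. \tag{14}
$$

**Step 3: Orthogonality.** The first term of (14) is at most $c_i$ in absolute value.

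Consider the first sum. By induction, $F_j(X_{1:j-1},\cdot)-F_{j-1}$ takes values in an interval of length at most $u_j$ that contains zero. By (13), its product with $L_j$ has oscillation at most $e^{w_j}u_j$. By (12), the $j$th term is at most $H_{ij}e^{w_j}u_j$ in absolute value.

Now consider the second sum. The difference $F_j-F(s)$ is the sum of the orthogonal martingale increments at times $i+1,\dots,j$. By induction, the $l$th increment has conditional range at most $u_l$, and hence variance at most $u_l^2/4$. Cauchy–Schwarz gives

$$
\big|\mathbb E^s[\psi_j(F_j-F(s))]\big|\le\frac12G_{ij}\Big(\sum_{i<l\le j}u_l^2\Big)^{1/2}.
$$

By (4), these bounds add up to $|\dot F(s)|\le u_i$. Integrating over $s$ proves the second bound in (11) and completes the induction.

**Step 4: Concentration.** Return to the original system. By (11), the $i$th increment of the Doob martingale of $f$ under $\mathbb Q$ lies, given the past, in an interval of length $u_i$. Summing conditional variances gives $\operatorname{Var}_{\mathbb Q}(f)\le\|\mathbf u\|_2^2/4$.

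Hoeffding's lemma [14] states that a centered variable $\xi$ in an interval of length $u$ satisfies $\mathbb Ee^{\theta\xi}\le e^{\theta^2u^2/8}$. Applying it conditionally at each step gives

$$
\mathbb E_{\mathbb Q}\,e^{\theta(f-\mathbb E_{\mathbb Q}f)}\le e^{\theta^2\|\mathbf u\|_2^2/8}\qquad(\theta\in\mathbb R).
$$

Markov's inequality with $\theta=\pm4t/\|\mathbf u\|_2^2$ gives the tail bound. ∎
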